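# The Resolution of Elastic Matching in Noise

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A deformable template explains a picture as a warped and noisy copy of a stored text-book. We ask how accurately the warp can be recovered when every pixel is dominated by noise. The text-book is a random texture in dimension $d\ge2$. The warp is any bi-Lipschitz map that does not depend on the texture and has elastic energy at most $e$ per pixel. Corresponding pixels have correlation at least $\rho$, except on an unknown abnormal set.

For textures and sensors with a finite range of dependence we prove that there is no noise threshold. An algorithm running in almost linear time locates all but a small fraction of the pixels, beyond the abnormal fraction, to within
$$\exp\{Ce\rho^{-4/d}+C\log(1/\rho)\}.$$
This distance does not grow with the picture. For independent pixels with chi-squared dependence of order $\rho^2$, $e\le 1$ and an arbitrarily small abnormal fraction, we prove that no method can improve the order of the first term when it dominates. The bounds on the exponent agree up to a constant for $d\ge3$ and up to a factor $\log(1/\rho)$ for $d=2$. Without abnormal pixels we obtain the square root of the lower exponent. Under the same assumptions, the same law governs the number of text-books that can be told apart.

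*Keywords:* DEFORMABLE TEMPLATES; IMAGE REGISTRATION; MINIMAX BOUNDS; PATTERN THEORY

## 1. INFERENCE WITH FLEXIBLE TEMPLATES

A template must bend if it is to describe anything biological, and bending has a statistical price. For a rigid template the price is slight. Only a few parameters are unknown, all the pixels contribute evidence about them, and a large enough picture overcomes any noise. An elastic template has about as many degrees of freedom as there are pixels. When a pixel supplies less information than is needed to describe its displacement, we might expect matching to become impossible.

Grenander and Miller (1994, Section 6.1) based their approach to anatomy on such templates. A labelled text-book is carried onto a patient's study by a displacement field governed by linear elasticity, with the intensities as the only guide. In the discussion of that paper Bookstein argued for landmarks, and the authors defended the continuum. Behind this exchange lies a question that comes before any choice of prior or sampler. Do two noisy pictures determine the elastic correspondence between them? If they do, how finely, and can it be computed without a good starting point?

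### 1.1. Specific Example: A Texture in Gaussian Noise

Let the text-book $T$ have independent standard normal pixels, and let the study be
$$S_x=T_{\lfloor\phi(x)\rfloor}+\sigma W_x, \tag{1}$$
where $W$ is standard white noise. On a small unknown set of abnormal pixels, the term from $T$ is replaced by an independent standard normal variable. The warp $\phi$ is bi-Lipschitz, with mean square strain at most $e$. Its displacements may be comparable with the side of the picture.

We shall show that most pixels can be located to within a distance $R$ that does not depend on the size of the picture, however large $\sigma$ is. For fixed $e\le1$ and large $\sigma$, the best possible $R$ satisfies
$$\log R\asymp e\,\sigma^{4/d}\quad(d\ge3),\qquad \frac{c\,e\,\sigma^2}{\log\sigma}\le\log R\le C\,e\,\sigma^2\quad(d=2).$$
Thus matching never becomes impossible, but its accuracy deteriorates exponentially once the strain is well above $\sigma^{-2/d}$.

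### 1.2. Inference via a Change of Scale

The exponent has a simple origin. Suppose that, on a cube of side $r$, the warp is within $\beta r$ of an affine map. Averaging both pictures over cells of side $\beta r$ leaves $\beta^{-d}$ pairs of averages, each still with correlation of order $\rho$. The match can therefore be seen if $\rho^2\beta^{-d}$ is large, whatever the value of $r$.

To stay hidden, a warp must depart from affinity by $\beta\approx\rho^{2/d}$ in every octave of scales. Each octave costs elastic energy $\beta^2$, so the energy is used up after about $e\rho^{-4/d}$ octaves. The harder part of the paper shows that a warp can stay hidden for that long from every statistic, linear or not.

### 1.3. Paper Lay-out

Section 2 defines the model and reviews earlier work, and Section 3 states the theorems. Section 4 constructs the algorithm and Section 5 proves the lower bound. Section 6 treats recognition. Section 7 discusses what is left open and Section 8 concludes.

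## 2. PATTERN THEORETIC BACKGROUND

### 2.1. Elastic Transformations

Let $d\ge2$ and let $n$ be a power of 2. Put $\Lambda=\{0,\dots,n-1\}^d$, $\Omega=[0,n]^d$ and $N=n^d$. For $K>1$ and $e>0$, let $\mathscr D(K,e)$ consist of the maps $\phi(x)=x-u(x)$ of $\mathbb R^d$ such that
$$K^{-1}|x-x'|\le|\phi(x)-\phi(x')|\le K|x-x'|,\qquad |\phi(0)|\le Kn,$$
$$\frac1N\int_\Omega|Du+Du^{\mathsf T}|^2\,dx\le e .$$
For positive elastic moduli, the integral is comparable with the energy in equation (37) of Grenander and Miller (1994).

A set $G\subset\Lambda$ marks the *normal* pixels. Both $\phi$ and $G$ are unknown and non-random. In particular they cannot be adapted to the realized texture.

### 2.2. Image Ensembles

We observe a study $(S_x)_{x\in\Lambda}$ and a text-book $(T_y)_{y\in\mathbb Z^d}$. These may be features computed from the raw intensities. They form a *$(\rho,D)$-ensemble* for $(\phi,G)$ if the following conditions hold.

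(a) Every variable has mean 0 and absolute value at most 1.

(b) Join $S_x$ to $S_{x'}$ if $|x-x'|\le D$, join $T_y$ to $T_{y'}$ if $|y-y'|\le D$, and join $S_x$ to $T_y$ if $|y-\phi(x)|\le D$. Any two disjoint families of variables with no edge between them are independent.

(c) The sum $c_x=\sum_y\mathbb E(S_xT_y)$ is non-negative for all $x$ and is at least $\rho$ for $x\in G$.

The graph in (b) has degree bounded in terms of $d$, $K$ and $D$. The conditions allow local blur, interpolation and different sensors for the two pictures. No likelihood need be known.

The lower bound concerns a more specific situation. Let a pair $(S,T)$ have density $f$ with respect to the product of its marginal laws, and let $\chi^2=\int f^2-1$, the integral being with respect to that product. In the *independent pixel model*, the $T_y$ are independent copies of $T$. Given the text-book, the $S_x$ are independent. For $x\in G$, $S_x$ has the conditional law of $S$ given $T=T_{\lfloor\phi(x)\rfloor}$. For $x\notin G$ it has the marginal law of $S$.

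Whenever $S$ and $T$ are dependent, some bounded centred functions of them are positively correlated. These functions give a $(\rho,K\sqrt d)$-ensemble with $\rho>0$.

### 2.3. Two Tasks of Inference

(a) In *registration* we construct an estimate $\hat\phi$. Its success at resolution $R$ is measured by
$$\mathcal N_R=\#\{x\in\Lambda:|\hat\phi(x)-\phi(x)|\le R\}.$$

(b) In *recognition* we hold a library of $H$ text-books. One is paired with the study and the others are independent of it. We must say which is the right one.

### 2.4. Related Work

Multiresolution elastic matching goes back at least to Bajcsy and Kovačič (1989). Dupuis *et al.* (1998) proved the existence of optimal diffeomorphic matches, and Allassonnière *et al.* (2007) developed the estimation of templates from many pictures. Robinson and Milanfar (2004) gave performance bounds for translations. Keysers and Unger (2003) showed that elastic matching is NP-complete for worst case pictures. Tian and Narasimhan (2015) obtained global guarantees under assumptions linking distances between pictures to distances between warps. We know of no earlier result giving the resolution for a whole elastic class at arbitrarily weak correlation.

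Several neighbouring problems should be distinguished from ours. Anderes and Stein (2008) recovered a warp from the local anisotropy of one deformed field. Garban and Sepúlveda (2020) found a threshold for reconstructing a Gaussian free field from its fractional part. In one dimension, Guruswami and Li (2020) constructed codes of positive rate against deletions chosen independently of the message. For aligned patterns, Willems *et al.* (2003) identified the capacity of recognition as a mutual information.

Our proofs borrow several ideas. Lemma 1 is the square integrable case of the quantitative differentiation theorem of Dorronsoro (1985). Hiding a signal on an unpredictable random support follows Benjamini *et al.* (1998) and Arias-Castro *et al.* (2008). Factorization over the cycles of two matchings is familiar in database alignment (Cullina *et al.*, 2018). We control the cycles by cyclical monotonicity (Rockafellar, 1966), and the coincidences by a refinement of local non-determinism (Berman, 1973).

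## 3. RESOLUTION AND CAPACITY OF ELASTIC TEMPLATES

In the three theorems, 'large $n$' means beyond a bound that depends only on the listed parameters.

**Theorem 1.** Fix $d\ge2$, $K>1$, $D\ge1$ and $0<\delta<1$. There is a constant $C$ with the following property. For $e>0$ and $0<\rho\le\frac12$, put
$$R_+=\exp\{Ce\rho^{-4/d}+C\log(1/\rho)\}.$$
There is a randomized algorithm such that, for large $n$, every $\phi\in\mathscr D(K,e)$, every $G$ and every $(\rho,D)$-ensemble,
$$\mathbb E\,\mathcal N_{R_+}\ge|G|-\delta N .$$
It uses $N^{1+o(1)}$ arithmetic operations as $n\to\infty$ with the other parameters fixed.

Put $L=\log(1/\rho)$ if $d=2$, and $L=1$ if $d\ge3$.

**Theorem 2.** Fix $d\ge2$, $K>1$ and $0<\delta,\eta<1$. There are constants $c,C>0$ with the following property. Consider an independent pixel model with $\chi^2\le\rho^2\le\frac14$. Let $0<e\le1$, suppose that $\lambda=e\rho^{-4/d}/L\ge C$, and put
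$$R_-=\rho\exp(c\lambda).$$
For large $n$ and every estimator, there are $\phi\in\mathscr D(K,e)$ and $G$ with $|G|\ge(1-\eta)N$ such that
$$\mathbb E\,\mathcal N_{R_-}\le\delta N .$$
The same holds with $G=\Lambda$ if $R_-$ is replaced by $\rho\exp(c\sqrt\lambda)$.

**Theorem 3.** The constants can be chosen so that the following also hold for large $n$.

(a) In the setting of Theorem 1, suppose that $|G|\ge N/2$ and $\log H\le N/R_+^d$. Then a single rule finds the right text-book with probability at least $1-\delta$, for all such $\phi$, $G$ and ensembles.

(b) In the setting of Theorem 2, suppose that the text-books are independent, that the right one is chosen uniformly, and that $\log H\ge N/R_-^d$. Then every rule succeeds with probability at most $\delta$ for some $\phi\in\mathscr D(K,e)$ and some $G$ with $|G|\ge(1-\eta)N$.

For model (1), fix $0<\eta<\frac12$. Define the *resolution* $R_*$ as the infimum of those $R$ for which, for all large $n$, some estimator has $\mathbb E\,\mathcal N_R\ge N/2$ whenever $\phi\in\mathscr D(K,e)$ and $|G|\ge(1-\eta)N$.

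**Corollary 1.** In model (1), $R_*$ is finite for every $\sigma$. Let $\sigma\ge2$ and $e\le1$, and evaluate $L$ at $\rho=1/\sigma$. There are constants depending only on $d$, $K$ and $\eta$ such that, if $e\sigma^{4/d}\ge CL\log\sigma$, then
$$c\,e\,\sigma^{4/d}/L\le\log R_*\le C\,e\,\sigma^{4/d}.$$

*Proof.* The signs of corresponding pixels have correlation $(2/\pi)\arcsin\{(1+\sigma^2)^{-1/2}\}$. This is positive, and it is at least $1/(2\sigma)$ for $\sigma\ge2$. Apply Theorem 1 to the signs with $\delta=\frac12-\eta$. For the lower bound, the Gaussian pair has $\chi^2=\sigma^{-2}$. Apply Theorem 2 with $\rho=1/\sigma$ and $\delta=\frac13$. ∎

## 4. CONSTRUCTION OF THE MATCH

Put $\varepsilon=\delta/40$. In this section constants may depend on $d$, $K$, $D$ and $\varepsilon$.

### 4.1. Flat Blocks

Let $\Pi_j$ be the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto the functions that are affine on each dyadic cube of side $2^j\le n$.

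**Lemma 1.** For $\phi\in\mathscr D(K,e)$, the numbers $\alpha_j=4^{-j}N^{-1}\|\phi-\Pi_j\phi\|^2$ satisfy $\sum_j\alpha_j\le Ce$.

*Proof.* Korn's inequality on a cube gives a constant skew matrix $A$ with $\|Du-A\|^2\le C\|Du+Du^{\mathsf T}\|^2$. By scaling, $C$ does not depend on $n$. Expand $u-Ax$ in the orthonormal cosine basis of $\Omega$, with coefficient $a_\omega$ at frequency $\omega$. Then $\sum|\omega|^2|a_\omega|^2\le CNe$.

Split the series at $|\omega|=2^{-j}$. For the low frequency part $v$, two applications of the Poincaré inequality on each cube give $\|v-\Pi_jv\|\le C4^j\|D^2v\|$. For the other part use $\|I-\Pi_j\|\le1$. Since $\Pi_j$ fixes affine maps,
$$N\alpha_j\le C\sum_{\omega\ne0}|\omega|^2|a_\omega|^2\min\{4^j|\omega|^2,\,4^{-j}|\omega|^{-2}\}.$$
The minimum has a bounded sum over $j$. ∎

Set $\beta=c_1\rho^{2/d}$ and choose $M=2^m\in[1/\beta,2/\beta)$. The small constant $c_1$ is fixed last, and the constants in the lemmas do not depend on it. To a *scale* $j$ attach the lengths
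$$r=2^j,\qquad b=Mr,\qquad w=8\beta r/\sqrt\varepsilon .$$
We use $k=\lceil C_1e/\beta^2\rceil$ consecutive scales, beginning with the least $j$ for which $\beta r\ge C_2/\rho$. With $C_2$ large and $c_1$ small we have $K\sqrt d\le\beta r$ and $D<w\le b$. Once $c_1$ is fixed, every scale in use satisfies
$$\log b\le C'\{e\rho^{-4/d}+\log(1/\rho)\}. \tag{2}$$

The dyadic cubes of side $b$ are called *blocks*. Write $\|\cdot\|_Q$ for the root-mean-square norm on a block $Q$. Call $Q$ *flat* if
$$\|\phi-\Pi_{j+i}\phi\|_Q\le4^i\beta r\qquad(0\le i\le m).$$
By Markov's inequality, the fraction of blocks that are not flat is at most $\beta^{-2}\sum_i4^{-i}\alpha_{j+i}$. By Lemma 1 these bounds sum over $j$ to at most $Ce/\beta^2$. Hence, for $C_1$ large, one of the $k$ scales is *favourable*: all but a fraction $\varepsilon$ of its blocks are flat.

### 4.2. Testing One Block

A *label* $\ell\in\mathbb Z^d$ proposes that a block is carried to the vicinity of $b\ell$. If $x_Q$ is the lowest corner of $Q$, the *true label* is $\ell^*(Q)=\lfloor\phi(x_Q)/b\rfloor$. With $K_1=(K+1)\sqrt d$, the image $\phi(Q)$ lies in the ball of radius $K_1b$ about $b\ell^*(Q)$.

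**Lemma 2.** For each $(Q,\ell)$ there is a list, independent of $\phi$, of at most $\exp(CM^d)$ maps $\psi$ from the pixels of $Q$ into the ball of radius $K_1b$ about $b\ell$, with the following property. If $Q$ is flat and $\ell=\ell^*(Q)$, then some member of the list satisfies
$$b^{-d}\sum_{x\in Q}|\psi(x)-\phi(x)|^2\le(4\beta r)^2 .$$

*Proof.* On $Q$ write
$$\Pi_j\phi=\Pi_{j+m}\phi+\sum_{i=1}^m(\Pi_{j+i-1}-\Pi_{j+i})\phi .$$
The $i$th difference has norm at most $4^i\beta r$ and lies in a space of dimension at most $C(M/2^i)^d$. A net of accuracy $2^{-i}\beta r$ for this ball has logarithmic size at most $Ci(M/2^i)^d$. The affine term is within $K_1b$ of the constant $b\ell$. A net for it of accuracy $\beta r$ has logarithmic size at most $C\log(3K_1M/\beta)\le CM^d$.

Take all sums of one point from each net. There are at most $\exp(CM^d)$ sums, and one of them is within $3\beta r$ of $\phi$. Average each sum over the unit pixels, which adds at most $K\sqrt d\le\beta r$ to the error. Finally project its values onto the stated ball, which cannot increase the error. ∎

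The lists can be taken to be translates of a single list that does not depend on $n$. With $\kappa(z)=(1-|z|/w)_+$, put
$$t_\psi(x)=\sum_y\kappa\{y-\psi(x)\}T_y,\qquad Z_\psi=\sum_{x\in Q}S_x\,t_\psi(x),\qquad V_\psi=\sum_{x\in Q}t_\psi(x)^2 .$$
Say that $(Q,\ell)$ *fires* if some $\psi$ in its list has
$$Z_\psi\ge\varepsilon\rho b^d/4\quad\text{and}\quad V_\psi\le C_3(bw)^d .$$

**Lemma 3.** The constants can be chosen so that the following hold.

(a) If $Q$ is flat and contains at least $2\varepsilon b^d$ normal pixels, then $(Q,\ell^*(Q))$ fires with probability at least $1-2\varepsilon$.

(b) If $T$ is replaced by any fixed array, then any $(Q,\ell)$ fires with probability at most $\exp(-M^d)$.

*Proof.* Both parts rest on the size of
$$\Gamma=\rho^2(b/w)^d=\{\sqrt\varepsilon/(8c_1)\}^dM^d .$$

(a) Take $\psi$ from Lemma 2. At most $\varepsilon b^d$ pixels have $|\psi-\phi|>w/2$. Since $\kappa$ has Lipschitz constant $1/w$, and $\mathbb E(S_xT_y)=0$ for $|y-\phi(x)|>D$,
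$$\mathbb EZ_\psi\ge\sum_{x\in Q}c_x\,\kappa\{\phi(x)-\psi(x)\}-Cb^d/w\ge\tfrac38\varepsilon\rho b^d$$
when $C_2$ is large.

The products $S_xT_y$ and $S_{x'}T_{y'}$ are uncorrelated if one primed variable is at graph distance more than 2 from both unprimed variables. Indeed, if it is adjacent to the other primed variable, the two products are independent. If it is not, it is centred and independent of the remaining three variables.

Thus each of the at most $C(bw)^d$ terms of $Z_\psi$ is correlated with boundedly many others, and $\operatorname{var}(Z_\psi)\le C(bw)^d$. By Chebyshev's inequality the condition on $Z_\psi$ fails with probability at most $C/\Gamma\le\varepsilon$. Also $\mathbb EV_\psi\le C(bw)^d$, so the condition on $V_\psi$ fails with probability at most $\varepsilon$ when $C_3$ is large.

(b) Divide the pixels into a bounded number of residue classes within which the $S_x$ are independent. As in Janson (2004), Hölder's inequality and Hoeffding's lemma give $\mathbb E\exp(\theta Z_\psi)\le\exp(C\theta^2V_\psi)$ for all real $\theta$. Each $\psi$ therefore passes both conditions with probability at most $\exp(-c\Gamma)$. The union over the list has probability at most $\exp(CM^d-c\Gamma)$, which is at most $\exp(-M^d)$ when $c_1$ is small. ∎

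### 4.3. Consistency between Blocks

A labelling of a cube of blocks is *admissible* if $|b\ell|\le2K_1n$ throughout and the labels of blocks sharing a face differ by at most $K+1$ in each co-ordinate. The true labelling is admissible.

Put $K_2=2K_1+2$, and call a label of $Q$ *wrong* if $|b\ell-\phi(x_Q)|>K_2b$.

**Lemma 4.** In a cube of $P$ blocks, the probability that some admissible labelling has more than $\varepsilon P$ wrong labels that fire is at most $CN\exp(-P)$.

*Proof.* Fix a labelling and a set $F$ of blocks with wrong labels. The test for $Q$ reads $T$ only in the ball $W_Q$ of radius $(K_1+1)b$ about $b\ell(Q)$. For $Q\in F$, this ball is at distance more than $D$ from $\phi(Q)$.

Draw an arrow from $Q$ to another block $Q'$ if the two touch, or if $W_Q$ is within $D$ of $\phi(Q')$. Since $\phi$ is bi-Lipschitz, the out-degrees are bounded by some $\Delta$. Every subgraph then has a vertex of degree at most $2\Delta$. So $F$ has a subset $F'$ of size at least $|F|/(2\Delta+1)$ that spans no arrow.

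By condition (b) of Section 2.2, the restrictions of $S$ to the blocks of $F'$ and the restriction of $T$ to $\bigcup_{Q\in F'}W_Q$ are mutually independent. Condition on the last of these and apply Lemma 3(b). All the blocks of $F$ fire with probability at most $\exp\{-M^d|F|/(2\Delta+1)\}$.

There are at most $CN(2K+3)^{dP}$ admissible labellings and $2^P$ sets $F$. Since $M\ge1/c_1$, the union bound proves the lemma when $c_1$ is small. ∎

### 4.4. The Search

*Proof of Theorem 1.* Let $p$ be the least power of 2 with $P=p^d\ge3\log N$. At each scale, group the blocks into dyadic *patches* of $P$ blocks. By Lemma 4, outside an event of probability $O(k/N)$, no admissible labelling of any patch at any scale has more than $\varepsilon P$ wrong labels that fire. We work outside that event.

*One patch.* Given the label of a corner block, an admissible labelling with the greatest number of firing blocks can be found by dynamic programming, one slice of the patch at a time. A slice has $\exp\{O(p^{d-1})\}$ possible labellings, and the cost of a single test does not depend on $n$. The whole calculation therefore costs $N^{o(1)}$ operations.

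*Restricting the corner labels.* Put
$$K_3=2\{K\sqrt d+K_2+d^{3/2}(K+1)\}.$$
Call $z$ an *anchor* for a dyadic cube $U$ of side $a\ge pb$ if $|\phi-z|\le K_3a$ on $U$. The origin is an anchor for $\Omega$. To *search* a patch of $U$ from $z$, optimize as above over all corner labels with $|b\ell-z|\le(K_3+\sqrt d)a$. If $z$ is an anchor, the true labelling is among the competitors.

Starting from $(\Omega,0)$, process a pair $(U,z)$ as follows.

(i) If $U$ is a patch, search it and record the best labelling.

(ii) Otherwise, search $\lceil2\varepsilon^{-1}\log N\rceil$ patches drawn independently and uniformly from $U$. If none yields more than $\varepsilon P$ firing blocks, abandon $U$.

(iii) If one does, let $z'$ be $b$ times its corner label, and process each dyadic child of $U$ with $z'$.

In step (iii) at least one label of the patch is not wrong. Admissibility and the Lipschitz bound then give $|\phi-z'|\le K_3a/2$ on $U$, so $z'$ is an anchor for every child.

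Processing a cube of side $a$ costs $a^dN^{o(1)}$ operations. The total over all dyadic cubes and all $k$ scales is $N^{1+o(1)}$.

*Accuracy.* Call a patch *rich* if more than $\varepsilon P$ of its true labels fire. Given the data, a cube in which a fraction at least $\varepsilon$ of the patches are rich is abandoned with probability at most $N^{-2}$. Outside a further event of probability $O(k/N)$, no such cube is abandoned. The blocks whose true labels fire then occupy at most a fraction $2\varepsilon$ of each abandoned cube. So at each scale the recorded firing blocks have volume at least that of the blocks whose true labels fire, less $2\varepsilon N$.

At a favourable scale, the blocks covered by Lemma 3(a) have volume at least $|G|-3\varepsilon N$. The expected volume of blocks whose true labels fire is therefore at least $|G|-5\varepsilon N$.

Choose the scale with the greatest recorded firing volume. Put $\hat\phi=b\ell(Q)$ on each of its labelled blocks, and $\hat\phi=0$ elsewhere. Wrong labels account for at most $\varepsilon N$ of the firing volume. On the rest, $|\hat\phi-\phi|\le(K_2+K\sqrt d)b$. By inequality (2), we can choose $C$ so that this is at most $R_+$ at every scale. Hence
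$$\mathbb E\,\mathcal N_{R_+}\ge|G|-8\varepsilon N-O(k)\ge|G|-\delta N$$
for large $n$. ∎

## 5. A PRIOR THAT HIDES THE DEFORMATION

The symbols $\beta$ and $k$ are chosen afresh in this section. Unnumbered constants now depend only on $d$.

### 5.1. Prior Distribution

Let $B$ be the tensor product of centred cubic B-splines. It is supported on $[-2,2]^d$ and has Lipschitz second derivatives. For every polynomial $q$ of degree at most 2,
$$q(z)=\sum_{\nu\in\mathbb Z^d}\{q(\nu)-\tfrac16\nabla^2q\}\,B(z-\nu), \tag{3}$$
where $\nabla^2$ is the Laplacian.

Let $k\ge1$ and $0<\beta\le s$, with $s$ small. Take independent variables $\xi_{j,\nu}$ and $\zeta_\nu$, uniform on $[-1,1]$, and define
$$h_j(x)=\beta4^j\sum_\nu\xi_{j,\nu}B(2^{-j}x-\nu)\qquad(0\le j\le k),$$
$$h_*(x)=s4^k\sum_\nu\zeta_\nu B(2^{-k}x-\nu),\qquad h=h_*+\sum_{j=0}^kh_j .$$
The displacement to be hidden is $\nabla h_*$, and the $h_j$ serve to hide it. Define
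$$G=\Big\{x\in\Lambda:\ \Big|\sum_{j\ge i}D^2h_j(x)\Big|\le s\ \text{ for all }0\le i\le k\Big\}.$$
The summands are independent, centred and bounded by $C\beta$. Kolmogorov's inequality gives
$$\mathbb P(x\notin G)\le C\beta^2k/s^2. \tag{4}$$
If $\beta k/s$ is sufficiently small, then $G=\Lambda$ always.

We claim that there is a constant $C_0$, depending only on $d$, such that
$$|\nabla h(x')-\nabla h(x)|\le C_0s|x'-x|\qquad(x\in G,\ x'\in\mathbb R^d). \tag{5}$$
Put $t=|x'-x|$. Since $D^2h_j$ has Lipschitz constant $C\beta2^{-j}$, the levels with $2^j\ge t$ have total Hessian at most $s+C\beta$ on the segment from $x$ to $x'$. The remaining levels have total gradient at most $C\beta t$. Finally $|D^2h_*|\le Cs$. This proves (5).

Now put
$$\Phi(x)=\tfrac12(1+C_0s\sqrt d)|x|^2+h(x),\qquad \pi(x)=\lfloor\nabla\Phi(x)\rfloor .$$
By (5), $\nabla\Phi$ does not decrease supremum norm distances on $G$, so $\pi$ is injective there. For small $s$, $\nabla\Phi$ has Lipschitz constant at most 2 on $G$. Integrating (5) along a segment gives
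$$\Phi(x')\ge\Phi(x)+\nabla\Phi(x)\cdot(x'-x)+\tfrac12|x'-x|^2\qquad(x\in G). \tag{6}$$

By Kirszbraun's theorem, $\nabla h$ extends from $G$ to $\mathbb R^d$ with the same Lipschitz constant $C_0s$. Take $s=c_2\sqrt e$, with $c_2$ small in terms of $d$ and $K$, and let $n\ge2^k$. Then $\nabla\Phi$ agrees on $G$ with some $\phi\in\mathscr D(K,e)$. The law of the data does not depend on the choice of extension.

### 5.2. Likelihood and Cycles

Let $P_0$ be the law under which all the $S_x$ and $T_y$ are independent with their given marginals. Since $\pi$ is injective, the density of the data with respect to $P_0$, given $(\xi,\zeta)$, is
$$F_{\xi,\zeta}=\prod_{x\in G}f(S_x,T_{\pi(x)}).$$
Let $\xi'$ be an independent copy of $\xi$, and use primes for the objects built from $(\xi',\zeta)$. Call $x\in\Lambda$ a *coincidence* if
$$\Big|\sum_j\nabla h_j(x)-\sum_j\nabla h'_j(x)\Big|\le3\sqrt d .$$
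Let $Y$ be the number of coincidences. It does not depend on $\zeta$.

**Lemma 5.** $\displaystyle\int F_{\xi,\zeta}F_{\xi',\zeta}\,dP_0\le(1+\rho^2)^Y$.

*Proof.* The union of the matchings $\pi$ and $\pi'$ consists of paths and cycles, a doubled edge being counted as a cycle. The integral factorizes over these components. A path contributes 1, by successive integration from an end. Let $\mathcal F$ be the operator with kernel $f$. It is a conditional expectation and hence a contraction. A cycle with $2l$ edges contributes
$$\operatorname{tr}(\mathcal F\mathcal F^*)^l\le\operatorname{tr}(\mathcal F\mathcal F^*)=1+\chi^2 .$$

It remains to find a coincidence in each cycle. Let its study pixels be $x_1,\dots,x_l\in G\cap G'$, with $\pi(x_i)=\pi'(x_{i+1})$ cyclically, and put $z_i=x_{i+1}-x_i$. Sum inequality (6) forwards round the cycle for $\Phi$ and backwards for $\Phi'$. Adding the results,
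$$\sum_i|z_i|^2\le\sum_i\{\nabla\Phi'(x_{i+1})-\nabla\Phi(x_i)\}\cdot z_i\le\sqrt d\sum_i|z_i| .$$
Hence $|z_i|\le\sqrt d$ for some $i$. For that $i$,
$$|\nabla\Phi(x_i)-\nabla\Phi'(x_i)|\le\sqrt d+2|z_i|\le3\sqrt d . \qquad ∎$$

### 5.3. Counting Coincidences

Put $L_k=\log(k+2)$ if $d=2$, and $L_k=1$ if $d\ge3$. The next lemma is the main estimate. Using one level at a time would give it with $k$ in place of $L_k$, and would lose the exponent $4/d$. The improvement comes from the random slope that accumulates over many levels.

**Lemma 6.** For every $m\ge1$,
$$\mathbb E\binom Ym\le\frac1{m!}\prod_{l=0}^{m-1}C\beta^{-d}\,(N2^{-kd}+lL_k).$$

*Proof.* In this proof, distances between points of $\Lambda$ are in the supremum norm.

*Step 1: reduction to linear algebra.* Attach to each pixel an independent vector $\upsilon_x$, uniform on $[-1,1]^d$. Write
$$\sum_j\nabla h_j(x)+\upsilon_x=J_x\omega,$$
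where $\omega$ collects the $\upsilon_x$ and the finitely many relevant $\xi_{j,\nu}$, and $J_x$ is a fixed matrix with $d$ rows. Given $\xi'$, a coincidence at $x$ forces $J_x\omega$ into a fixed ball of radius $4\sqrt d$.

For $A\subset\Lambda$ and $x\notin A$, let $\theta(x\mid A)$ be the largest $\theta$ with the following property. For every unit vector $v$, there is a coefficient vector $z$ such that
$$J_xz=v,\qquad J_az=0\ \ (a\in A),\qquad |z|\le1/\theta .$$
Then, after projection orthogonally to the rows of the $J_a$, the matrix $J_x$ has all its singular values at least $\theta(x\mid A)$.

We use Theorem 1.1 of Rudelson and Vershynin (2015). If a random vector has independent co-ordinates with densities at most 1, then its orthogonal projection onto any $q$-dimensional subspace has density at most $C^q$, with $C$ absolute. Consequently, if $J$ has $q$ independent rows, $J\omega$ has density at most $C^q\det(JJ^{\mathsf T})^{-1/2}$. Factorizing the Gram determinant by successive projections, we obtain for distinct pixels
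$$\mathbb P(x_1,\dots,x_m\text{ are coincidences})\le C^m\prod_{l=1}^m\theta(x_l\mid\{x_1,\dots,x_{l-1}\})^{-d}.$$
Sum over $x_m$, then over $x_{m-1}$, and so on. It suffices to prove that, for every $A$,
$$\sum_{x\notin A}\theta(x\mid A)^{-d}\le C\beta^{-d}(N2^{-kd}+|A|L_k). \tag{7}$$

*Step 2: one level.* Given a point $a$ and a polynomial $q$ of degree at most 2, apply equation (3) at level $j$ and keep the terms with $|2^j\nu-a|\le3\cdot2^j$. The resulting spline $q_j$ equals $q$ within distance $2^j$ of $a$ and vanishes beyond distance $5\cdot2^j$. It has a bounded number of non-zero coefficients.

Let $t=\operatorname{dist}(x,A)$, with $t=\infty$ if $A$ is empty. If $t>5$, take $q(y)=v\cdot(y-x)$, localized about $x$ at the largest level $j\le k$ with $5\cdot2^j<t$. Its gradient is $v$ at $x$ and 0 on $A$. Written in the form $h_j$, it has $\xi$-coefficients of norm at most $C/(\beta2^j)$. If $t\le5$, use the co-ordinates $\upsilon_x$ instead. In both cases
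$$\theta(x\mid A)\ge c\beta\min(t,2^k). \tag{8}$$
The pixels with $t\ge2^{k+1}$ therefore contribute at most $C\beta^{-d}N2^{-kd}$ to the sum in (7).

*Step 3: many levels.* For each remaining $x$, choose a nearest point $a\in A$, and let $i=i(x)\le k$ satisfy $2^i\le t<2^{i+1}$. Let $g=g(x)$ be the largest integer in $[0,\min(i,k-i)]$ for which no $a'\in A$ satisfies
$$2^{i-g}\le|a'-a|<2^{i+g}.$$
We claim that
$$\theta(x\mid A)\ge c\beta2^i\sqrt{1+g}. \tag{9}$$

For $g<6$ this follows from (8). Otherwise choose a symmetric matrix $\Sigma$ with $\Sigma(x-a)=v$ and $|\Sigma|\le C2^{-i}$. Localize $q(y)=\frac12(y-a)^{\mathsf T}\Sigma(y-a)$ about $a$, and form
$$\frac1{g-3}\sum_{j=i+1}^{i+g-3}q_j\ -\ \frac1{g-2}\sum_{j=i-g}^{i-3}q_j .$$
Near a point of $A$ at distance less than $2^{i-g}$ from $a$, both averages equal $q$ and cancel. Near every other point of $A$, both vanish. Near $x$, the first equals $q$ and the second vanishes. The gradient is therefore 0 on $A$ and $v$ at $x$.

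There are $O(g)$ non-zero $\xi$-coefficients, each at most $C/(\beta2^ig)$ in absolute value. Their norm is at most $C/(\beta2^i\sqrt g)$, which proves (9).

*Step 4: counting short gaps.* Give $x$ the weight $\mu(x)=2^{-i(x)d}$. We show that, for every integer $\gamma\ge1$,
$$\mu\{x:g(x)<\gamma\}\le C\gamma|A|. \tag{10}$$

For fixed $i$, consider the pixels with $i(x)=i$ whose chosen nearest point lies in a set $A'\subset A$. Their total weight is at most a constant times the size of any maximal $2^i$-separated subset of $A'$. In particular, the at most $2\gamma$ values of $i$ with $\min(i,k-i)<\gamma$ contribute at most $C\gamma|A|$.

For any other $i$, the inequality $g(x)<\gamma$ means that $a$ has a partner $a'\in A$ with $2^{i-\gamma}\le|a'-a|<2^{i+\gamma}$. Let $A_i$ be a maximal $2^i$-separated set of points that have such partners.

Order $A$ by repeatedly choosing a point farthest from those already chosen. Call that distance its *radius*, the first radius being infinite. The set $A(\tau)$ of points with radius at least $\tau$ is $\tau$-separated, and every point of $A$ is at distance less than $\tau$ from it. Put $\tau=2^{i-\gamma-2}$ and $\tau'=2^{i+\gamma+1}$.

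For $a\in A_i$ with partner $a'$, choose $y,y'\in A(\tau)$ within $\tau$ of $a$ and $a'$ respectively. The map $a\mapsto y$ is injective. Also $0<|y-y'|<\tau'$, so $y$ and $y'$ are not both in $A(\tau')$. Charge $a$ to $y$ if $y\notin A(\tau')$, and to $y'$ otherwise. Each point receives a bounded number of charges, because only boundedly many points of $A(\tau')$ lie within $\tau'$ of it. Hence
$$|A_i|\le C\,|A(\tau)\setminus A(\tau')|.$$
A given point belongs to this difference for at most $2\gamma+3$ values of $i$. Summing over $i$ proves (10).

Finally, group the pixels by the dyadic size of $1+g$. By (10),
$$\sum_x\mu(x)\{1+g(x)\}^{-d/2}\le C|A|\sum_{\substack{\gamma=1,2,4,\dots\\ \gamma\le2(k+1)}}\gamma^{1-d/2}\le C|A|L_k .$$
With (9), this proves (7). ∎

### 5.4. Information about the Deformation

*Proof of Theorem 2.* Choose
$$\beta=C_4(\rho^2L)^{1/d},\qquad k=\lfloor c_3s^2/\beta^2\rfloor,$$
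with $C_4\ge2$ large and $c_3<1$ small. Since $\beta^2=C_4^2\rho^{4/d}L$, the ratio $s^2/\beta^2$ is a fixed multiple of $\lambda$. For $\lambda$ large enough we thus have $k\ge1$ and $\beta/s\le\sqrt{c_3}$. For a suitable constant in the definition of $R_-$, we also have
$$R_-\le\beta2^k\le2^k.$$
Moreover $k\le\rho^{-2}$, so $L_k\le CL$.

Put $\vartheta=C\rho^2\beta^{-d}L_k$, with $C$ from Lemma 6. It is at most $\frac12$ when $C_4$ is large. By Lemma 6 and the binomial series,
$$\mathbb E(1+\rho^2)^Y=\sum_m\rho^{2m}\,\mathbb E\binom Ym\le(1-\vartheta)^{-N2^{-kd}/L_k}\le\exp(\iota N2^{-kd}),$$
where $\iota=2\vartheta/L_k$ can be made arbitrarily small by increasing $C_4$.

Let $P_\zeta$ be the law of the data given $\zeta$. Jensen's inequality and Lemma 5 give, for every $\zeta$,
$$\mathrm{KL}(P_\zeta\,\|\,P_0)\le\log\int\Big(\frac{dP_\zeta}{dP_0}\Big)^2dP_0\le\iota N2^{-kd}. \tag{11}$$
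The same bound therefore holds for the mutual information between $\zeta$ and the data.

On a dyadic cube $U$ of side $2^k$, the field $h_*$ depends on a set $\zeta_U$ of $4^d$ coefficients. The $N2^{-kd}$ cubes fall into $4^d$ classes within which these sets are disjoint. For independent inputs, the sum of their separate informations about the data is at most their joint information. So the average over $U$ of $I(\zeta_U;S,T)$ is at most $4^d\iota$. By Pinsker's inequality, the joint law of $\zeta_U$ and the data is on average within $C\sqrt\iota$ of the product of its marginals, in total variation.

Since $|\sum_j\nabla h_j|\le C\beta2^k$, the event $|\hat\phi(x)-\nabla\Phi(x)|\le\beta2^k$ puts $\nabla h_*(x)$ within $C\beta2^k$ of a point determined by $\hat\phi(x)$. Equation (3) gives $\sum_\nu(\nu_1-z_1)\partial_1B(z-\nu)=1$, so at every $z$ some $|\partial_1B(z-\nu)|$ is bounded below. The first co-ordinate of $\nabla h_*(x)$ therefore has density at most $C/(s2^k)$. Under the product law, the probability that it falls within $C\beta2^k$ of the estimated point is at most $C\beta/s$.

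Counting every abnormal pixel as a success and using (4), we obtain under the prior
$$\frac1N\,\mathbb E\Big[\#\{x:|\hat\phi(x)-\nabla\Phi(x)|\le R_-\}+|\Lambda\setminus G|\Big]\le C(\sqrt\iota+\sqrt{c_3}).$$
Choose $C_4$ and $c_3$ so that the right-hand side is below $\min(\delta,\eta)$. Some value of $(\xi,\zeta)$ then has conditional expectation below this bound. It supplies the required $\phi$ and $G$.

For the last assertion take instead $k=\lfloor c_3s/\beta\rfloor$, which is of order $\sqrt\lambda$. Then $G=\Lambda$ always, and the rest of the proof is unchanged. ∎

## 6. APPLICATION TO RECOGNITION

*Proof of Theorem 3.* (a) Accept a text-book if, at some scale of Section 4, an admissible labelling of the whole picture makes at least a quarter of the blocks fire.

For a text-book independent of the study, the proof of Lemma 4 applies with every label regarded as wrong and with arrows only between touching blocks. Let $b_{\max}$ be the largest block side in use. Such a text-book is accepted with probability at most $CkN\exp(-N/b_{\max}^d)$. Since $R_+\ge2b_{\max}$, the union over the library has probability tending to 0.

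For the right text-book, use a favourable scale and the true labelling. Lemma 3(a) covers a fraction at least $\frac12-3\varepsilon$ of the blocks, and each of them fails to fire with probability at most $2\varepsilon$. By Markov's inequality, the probability of rejection is at most
$$\frac{2\varepsilon}{\frac14-3\varepsilon}\le20\varepsilon=\frac\delta2 .$$

(b) Draw $(\phi,G)$ from the prior of Section 5. Both pictures keep their marginal laws from $P_0$, so inequality (11) and convexity give $I(S;T)\le\iota N2^{-kd}$.

Let $X$ be the index of the right text-book. It is independent of the library, and the study depends on the pair $(X,\text{library})$ only through $T^X$. Hence
$$I(X;S,\text{library})\le I(S;T^X)\le\iota N2^{-kd}.$$
Since $\log H\ge N2^{-kd}$, Fano's inequality bounds the probability of success by $\iota+o(1)$. Add the expected abnormal fraction from (4), and fix $(\xi,\zeta)$ as at the end of Section 5.4. ∎

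For model (1) with a known alignment, the logarithm of the size of a recognizable library is of order $N/\sigma^2$. With elastic deformation, a fixed $e\le1$ and $0<\eta\le\frac12$, Theorem 3 shows that it is still proportional to $N$. The coefficient, however, falls to $\exp(-\sigma^{4/d+o(1)})$ as $\sigma\to\infty$.

## 7. DISCUSSION

Two gaps remain. In the plane, the bounds on $\log R$ differ by a factor $\log(1/\rho)$. The sharp lower bound also uses a small positive fraction of abnormal pixels, to discard the places where the accumulated strain is large. Without them we prove only the exponent $2/d$ in place of $4/d$, again with a logarithmic loss in the plane.

The lower bound concerns pictures that carry no separate clue to the strain. A texture whose grain is visibly stretched, or an organ with strong large scale contrast, may be matched much more accurately. This gives a precise form to one side of the argument over landmarks. Faint homogeneous texture is always enough in principle, but when the strain is large some other source of information is needed for useful accuracy.

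The algorithm is almost linear in the number of pixels, but its dependence on $\rho$ and $e$ is far from practical. We make no claim about the Langevin sampler of Grenander and Miller, or about the minimizer of their potential.

## 8. CONCLUSION

For textures with a finite range of dependence, any positive correlation between corresponding pixels is enough to register a bi-Lipschitz warp that does not depend on the texture. The error does not grow with the picture, and no initial match is required. The price of flexibility is set by the elastic energy per pixel divided by $\rho^{4/d}$. For independent pixels with a small abnormal fraction, this ratio gives the logarithm of the best resolution at high noise, up to constants in three or more dimensions and up to a logarithmic factor in two.
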